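# Detecting Separation under Non-Reversible Switching: A Doubly Exponential Lower Bound for the DSSD Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Distributed Source Separation Detection (DSSD) algorithm, a node declares itself cut off when its state falls to a threshold $\epsilon$. Liao et al. proved that nodes connected to the source in the union graph have positive limiting mean state, provided the topology follows a Markov chain with an entrywise positive transition matrix $\mathcal P$. We ask how small $\epsilon$ must be to avoid false alarms. For every fixed positive $\mathcal P$ that is not reversible, and all large $n$, we construct an $n$-node network that is a bounded-degree spanning tree at every instant. At any given time, each node in one half of this network has, with probability at least $1-e^{-cn}$, a state of at most $s\exp(-e^{cn})$, where $s$ is the source strength. Reversibility is the exact dividing line. Over networks with no isolated nodes and a connected union graph, the worst-case value of $\log_2(s/\epsilon)$ needed for a fixed false alarm probability is $2^{\Theta(n)}$ if $\mathcal P$ is not reversible, and at most $n^{O(\log n)}$ if it is. For suitable nearly cyclic chains, the lower bound survives buffering of old messages for a bounded time. We also show that positivity of $\mathcal P$, which was thought to be dispensable, cannot be weakened in the theorem of Liao et al.

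*Keywords:* mobile network, cut detection, Markovian switching, reversibility, lower bound

## 1. Introduction

A sensor or robot that has lost contact with its base station should find this out, so that it can stop transmitting or start a repair. The DSSD algorithm [1, 2, 3] does this without routing. The base station, called the source, injects a constant signal, and each node repeatedly takes a damped average of its neighbors' states. A node reports a cut when its state becomes small.

Liao, Chenji, Barooah, Stoleru and Kalmár-Nagy [1] analyzed the algorithm when the topology follows an ergodic Markov chain on a finite set of undirected graphs. Their Theorem 2 says that the first two moments of the states converge. It also says that, if the transition matrix is entrywise positive, the limiting mean at a node is positive exactly when the union of the graphs connects that node to the source. A node, however, must compare its actual state with a fixed threshold. The value of the guarantee therefore depends on how small the state of a connected node typically is.

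Exponential lower bounds for random walks and averaging on changing connected graphs were given by Avin, Koucký and Lotker [4] and by Olshevsky and Tsitsiklis [5], who credit Cao, Spielman and Morse. Those examples use prescribed sequences of graphs with self-loops. Information reaches every node within $n-1$ steps, and the delay comes from the small weight it carries.

DSSD has no self-loops, so information must move at every step. Journeys that cannot wait have been studied for their expressive power [6]. Flooding with a limited forwarding time has been analyzed when edges evolve independently [7], and ordinary flooding has been bounded for general Markovian graph processes [8]. We know of no earlier result that identifies the switching chains under which the inability to wait can cause exponential delay.

In this paper we identify them among all entrywise positive chains: they are the non-reversible ones. For every such chain there are always-connected networks in which the source's signal needs exponentially many steps to arrive at all. The typical state is then doubly exponentially small. The chain may change topology arbitrarily rarely, or be arbitrarily close to independent sampling. For reversible positive chains, we prove a quasi-polynomial upper bound on the delay whenever no node is isolated and the union graph is connected.

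The construction uses two classical ideas. One is that rotation numbers of circle maps can count patterns in reduced words [9, 10]. The other is that the limiting word of a random walk on a tree is a Markov chain [11]. The use of symmetry in the upper bound is related to the oscillation argument of Deroin, Kleptsyn, Navas and Parwani for random homeomorphisms of the line [12].

Section 2 describes the algorithm and the model. Section 3 states and proves the main results. Section 4 treats buffered messages, and Section 5 concludes.

## 2. The DSSD Algorithm and the Switching Model

The nodes are $1,\dots,n$, and node $1$ is the source. Let $\mathbb G=\{\mathcal G_1,\dots,\mathcal G_N\}$ be a family of simple undirected graphs on these nodes. The topology at time $k$ is $\mathcal G(k)=\mathcal G_{\omega_k}$, where $(\omega_k)_{k\ge0}$ is an ergodic Markov chain with transition matrix $\mathcal P=(p_{ij})$. The chain starts from its stationary distribution $\pi$. It is *reversible* if $\pi_ip_{ij}=\pi_jp_{ji}$ for all $i,j$.

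Put $p=\min_{i,j}p_{ij}$, and note that $\pi_j\ge p$ for every $j$. We call $\mathcal P$ *positive* if $p>0$. We write $\Pr_i$ and $\mathrm E_i$ when the state of a chain at time $0$ is conditioned to be $i$.

**State update.** Let $\mathcal N_v(k)$ be the set of neighbors of $v$ in $\mathcal G(k)$, and let $s>0$. Starting from $x_v(0)=0$, the nodes synchronously compute

$$
x_v(k+1)=\frac{1}{|\mathcal N_v(k)|+1}\Big(\sum_{u\in\mathcal N_v(k)}x_u(k)+s\,\mathbf 1_{\{v=1\}}\Big). \tag{1}
$$

This is the recursion analyzed in [1]. We write $\mu(v)=\lim_k \mathrm E\,x_v(k)$.

**Cut detection.** Node $v$ reports a cut at time $k$ if $x_v(k)\le\epsilon$. The report is a *false alarm* if $v$ is connected to the source in the union graph $\bigcup_j\mathcal G_j$.

An isolated node other than the source resets its state to zero, whatever the threshold. We therefore call $\mathbb G$ *admissible* if none of its graphs has an isolated node and their union is connected.

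Fix $\mathcal P$ and $\delta\in(0,1)$. Define $\operatorname{range}(n)$ to be the least integer $b\ge0$ such that

$$\Pr[x_v(k)\le s2^{-b}]\le\delta$$

for every admissible family on $n$ nodes, every $v$, and all sufficiently large $k$. This is the dynamic range $\log_2(s/\epsilon)$ that the algorithm needs. A large range also slows detection. Two adjacent nodes with state $x>\epsilon$ that break away together need $\lceil\log_2(x/\epsilon)\rceil$ steps to report the cut.

**Buffering.** The implementation in [1] keeps old messages for a few steps. We model this with an integer $B\ge0$. At step $k$, node $v$ treats as a neighbor each $u$ that was adjacent to it at some time $k'\ge 0$ in $[k-B,k]$, and uses $x_u(k')$ for the latest such $k'$. The recursion (1) is the case $B=0$, which is assumed unless stated otherwise.

**Walks and ages.** A *walk* is a sequence of nodes $u_{k_0},\dots,u_k$ indexed by time. Each step $t$ is either a move along an edge $\{u_t,u_{t+1}\}$ of $\mathcal G(t)$ or a pause $u_{t+1}=u_t$. At most $B$ pauses may be consecutive.

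For $k\ge1$, the *age* $\tau_v(k)$ is the least duration $k-k_0$ of a walk with $k_0\ge1$, $u_{k_0}=1$ and $u_k=v$. It is infinite if there is no such walk. When $B=0$,

$$
\tau_1(k)=0,\qquad \tau_v(k+1)=1+\min_{u\in\mathcal N_v(k)}\tau_u(k)\quad(v\ne1).
$$

Thus the age is also the hop count computed by the synchronous Bellman–Ford rule.

## 3. Explanation and Theoretical Results

Our main result is the following construction.

**Theorem 1.** *Let $\mathcal P$ be positive and not reversible. There is $c>0$, depending only on $\mathcal P$, with the following property. For every sufficiently large $n$ there are distinct spanning trees $\mathcal G_1,\dots,\mathcal G_N$ of maximum degree at most $N$ such that every node $v\ge n/2$ satisfies:*

*(a) With probability at least $1-e^{-cn}$, we have $x_v(k)=0$ for all $k\le e^{cn}$.*

*(b) For each $k\ge1$, with probability at least $1-e^{-cn}$,*
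$$\tau_v(k)>e^{cn}\qquad\text{and}\qquad x_v(k)\le s\exp(-e^{cn}).$$

*(c) The limiting mean satisfies $\mu(v)\ge s\,\big(p/(N+1)\big)^n$.*

Parts (b) and (c) show that the mean is carried by rare events. Even the threshold $\epsilon=2^{-n^{100}}\mu(v)$ gives a false alarm probability that tends to one as $n\to\infty$, although the network is never disconnected.

The idea is to arrange the nodes in two rows, with the source at the left end. Each graph acts approximately as an increasing map from one row to the other. Using the same graph twice in succession brings a signal back close to where it started. The motion therefore depends mainly on the word left after equal adjacent letters of $\omega_1\omega_2\cdots$ are cancelled.

We choose the maps so that displacement counts descents minus ascents in this word. We then show that non-reversibility survives the cancellation. For a suitable ordering of the states, all signals drift toward the source, and the drift is faster than the spreading caused by making each graph connected.

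The next theorem shows that the growth rate in Theorem 1 is optimal up to the constant $c$, and that non-reversibility is necessary.

**Theorem 2.** *Let $\mathcal P$ be positive and $\mathbb G$ admissible. Put $H=np^{-2n}$. If $\mathcal P$ is reversible, one may instead take*
$$H=(2n/p)^{4\lceil\log_2n\rceil+2}.$$
*For every node $v$, every $\delta\in(0,1)$ and every $k\ge 1+H/\delta$, with probability at least $1-\delta$,*
$$\tau_v(k)\le H/\delta\qquad\text{and}\qquad x_v(k)\ge s\,n^{-1-H/\delta}.$$

For large $n$, Theorem 1 gives $\operatorname{range}(n)>e^{cn}$ in the non-reversible case. Theorem 2 gives $\operatorname{range}(n)\le 2+(1+H/\delta)\log_2n$. Together they yield a dichotomy.

**Corollary 1.** *Fix a positive $\mathcal P$ and $\delta\in(0,1)$. If $\mathcal P$ is not reversible, then $\operatorname{range}(n)=2^{\Theta(n)}$. If $\mathcal P$ is reversible, then $\operatorname{range}(n)\le n^{O(\log n)}$.*

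The authors of [1] suggested that their positivity hypothesis was only a feature of their proof. Convergence of the moments does not need it. For the union-graph criterion, however, no weaker condition on $\mathcal P$ suffices.

**Proposition 1.** *If an ergodic $\mathcal P$ has a zero entry, there are distinct graphs $\mathcal G_1,\dots,\mathcal G_N$ with connected union, and a node $v$ whose state is almost surely zero at all times.*

*Proof.* Suppose $p_{ij}=0$, where possibly $i=j$. Take nodes $1,u,v,y_1,\dots,y_N$. Give each $\mathcal G_l$ the edge $\{1,y_l\}$. Add $\{1,u\}$ to $\mathcal G_i$ and $\{u,v\}$ to $\mathcal G_j$.

A walk from the source can first reach $v$ only by two consecutive moves $1\to u\to v$. These require the transition $i\to j$, which has probability zero. No term from the source therefore reaches $x_v$ in (1). ∎

**Remark 1.** Every ergodic two-state chain is reversible, so three topologies are the fewest for which Theorem 1 can apply. Any positive $3\times3$ circulant stochastic matrix with $p_{12}\ne p_{21}$ will do. For $N=3$, each tree constructed below is a path with at most one extra leaf at each vertex. It is a unit disk graph: space the path evenly on a line and put the leaves on alternate sides.

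**Remark 2.** On always-connected networks there is a simple repair. Add $x_v(k)$ to the sum in (1) and replace the denominator by $|\mathcal N_v(k)|+2$. The fixed point on a static graph is unchanged. The set reached by a signal now gains a node at each step until it contains every node, and all nonzero weights are at least $1/(n+1)$. This standard argument gives $x_v(k)\ge s(n+1)^{-n}$ for all $k\ge n$.

### 3.1. Proof of Theorem 1

We first relate states to ages. Lemmas 1 and 3 are proved for general $B$, for use in Section 4.

**Lemma 1.** *Let $B\ge0$, and suppose every update uses at most $\Delta\ge1$ neighbors. Put $\lambda=\Delta/(\Delta+1)$. For $k\ge1$,*
$$x_v(k)\le s\,\lambda^{\tau_v(k)/(B+1)}.$$
*If $B=0$, then also $x_v(k)\ge s(\Delta+1)^{-\tau_v(k)-1}$. Both bounds are read as zero when the age is infinite.*

*Proof.* By induction, all states lie in $[0,s]$. This gives the upper bound at the source.

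For $v\ne1$, the state $x_v(k+1)$ is at most $\lambda$ times the largest value $x_u(k')$ used in its update, and is zero if none is used. Values with $k'=0$ vanish. For the others, one move followed by at most $B$ pauses gives $\tau_v(k+1)\le\tau_u(k')+B+1$. The upper bound follows by induction on time.

For the lower bound, $x_1(k)\ge s/(\Delta+1)$ for $k\ge1$, and each move of a walk passes on at least a fraction $1/(\Delta+1)$ of the state. ∎

For the rest of this subsection $N\ge3$. Given a word $w$ over $\{1,\dots,N\}$, its *reduction* $\overline w$ is obtained by repeatedly deleting two equal adjacent letters. An adjacent pair $ij$ is an *ascent* if $i<j$ and a *descent* if $i>j$. Define

$$\phi(w)=\operatorname{des}(\overline w)-\operatorname{asc}(\overline w).$$

Let $f_j:\mathbb R\to\mathbb R$ be the increasing map that satisfies $f_j(z+N)=f_j(z)+N$ and sends

$$[j,j+1]\ \text{ onto }\ [j+1,j+N],\qquad [j+1,j+N]\ \text{ onto }\ [j+N,j+N+1],$$

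affinely in both cases. The maps $f_j$ and $f_j^{-1}$ have Lipschitz constant $N-1$, and

$$
f_j(f_j(z))=z+N,\qquad 1\le f_j(z)-z\le N-1. \tag{2}
$$

For $w=j_1\cdots j_t$, put $f_w=f_{j_t}\circ\dots\circ f_{j_1}$ and $D_w(z)=f_w(z)-z-Nt/2$.

**Proposition 2.** *For every word $w$ and every $z\in\mathbb R$,*
$$\big|D_w(z)-\tfrac N2\phi(w)\big|\le3N.$$
*Consequently, $|\phi(ww')-\phi(w)-\phi(w')|\le18$ for all words $w,w'$.*

*Proof.* By (2), $D_w=D_{\overline w}$. We may therefore assume that $w=j_1\cdots j_t$ is reduced and nonempty.

If $i<j$, then $[i,i+1]\subseteq[j+1-N,j]$, so $f_j$ maps $[i,i+1]$ into $[j,j+1]$. If $i>j$, then $[i,i+1]\subseteq[j+1,j+N]$, so $f_j$ maps it into $[j,j+1]+N$. Since $f_{j_1}(j_1)=j_1+1$, induction gives

$$f_w(j_1)\in[j_t,j_t+1]+N\operatorname{des}(w).$$

As $t=\operatorname{asc}(w)+\operatorname{des}(w)+1$, we obtain $|D_w(j_1)-\frac N2\phi(w)|\le 3N/2$. The map $f_w$ is increasing and commutes with translation by $N$, so any two values of $D_w$ differ by at most $N$. This proves the first claim.

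The second follows from the identity $D_{ww'}(z)=D_w(z)+D_{w'}(f_w(z))$. ∎

Let $X_t=\overline{\omega_1\cdots\omega_t}$. This is a nearest-neighbor process on the $N$-regular tree whose vertices are the reduced words.

**Proposition 3.** *If $\mathcal P$ is positive, there is $\theta>0$ such that, almost surely, $|X_t|\ge\theta t$ for all sufficiently large $t$.*

*Proof.* Consider functions $g(y,i)$ of a reduced word and a state, with norm given by $\|g\|^2=\sum_{y,i}\pi_i g(y,i)^2$. For a stochastic matrix $A$ with $\pi A=\pi$, define

$$(U_Ag)(y,i)=\sum_jA_{ij}\,g(\overline{yj},j).$$

Each map $y\mapsto\overline{yj}$ is a bijection, so Jensen's inequality gives $\|U_A\|\le1$.

Let $\Pi$ be the matrix whose rows all equal $\pi$. Functions in the image of $U_\Pi$ do not depend on $i$. On such functions, $U_\Pi$ is $p$ times the adjacency operator of the tree, plus a nonnegative combination of isometries of total weight $1-Np$. The adjacency operator of the $N$-regular tree has norm $2\sqrt{N-1}$ [13]. Hence

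$$\|U_\Pi^2\|\le2p\sqrt{N-1}+1-Np<1.$$

Write $\mathcal P=p\Pi+(1-p)A$, where $A$ is stochastic and $\pi A=\pi$. Expanding the square gives

$$\|U_{\mathcal P}^2\|\le p^2\|U_\Pi^2\|+1-p^2<1.$$

Let $\mathbf 1_y$ be the indicator of $\{y\}\times\{1,\dots,N\}$, which has norm one. For some $\rho\in(0,1)$ and all $y$ and $t$,

$$\Pr[X_t=y]=\langle\mathbf 1_\emptyset,U_{\mathcal P}^t\mathbf 1_y\rangle\le\rho^{t-1}.$$

There are at most $N^{\theta t+1}$ words of length at most $\theta t$. Choose $\theta>0$ with $N^\theta\rho<1$ and apply the Borel–Cantelli lemma. ∎

The next lemma is the only place where non-reversibility is used.

**Lemma 2.** *If $\mathcal P$ is positive and not reversible, its states can be numbered so that $\mathrm E_i\,\phi(\omega_1\cdots\omega_t)\to-\infty$ for every $i$.*

*Proof.* By Proposition 3, $X_t$ converges almost surely to an infinite reduced word $\xi_1\xi_2\cdots$.

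*Step 1: the limiting word is a Markov chain.* Let $r_j$ be the probability that a letter $j$, just appended to $X_t$, is later deleted. This probability does not depend on the preceding letters. At the moment of deletion the switching chain is again in state $j$.

We have $r_j\ge p_{jj}>0$. Since $|X_t|\to\infty$, some $r_l$ is less than one. For $j\ne l$, we then have $1-r_j\ge p_{jl}(1-r_l)>0$. Thus all the $r_j$ lie in $(0,1)$.

For a nonempty reduced word $y$ ending in $i$, let $\chi(y)$ be the expected number of steps into $y$ from its parent in the tree. Summing over the last such step gives

$$\Pr[\xi\text{ begins with }y]=\chi(y)(1-r_i).$$

Fix $j\ne i$. After a step into $y$ from its parent, the expected number of steps from $y$ to $yj$ before a return to the parent is

$$
\chi_{ij}=p_{ij}+\sum_{h\ge1}\ \sum_{l_1,\dots,l_h\ne i}p_{il_1}r_{l_1}\,p_{l_1l_2}r_{l_2}\cdots r_{l_h}\,p_{l_hj}. \tag{3}
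$$

Here $l_1,\dots,l_h$ label the completed excursions from $y$ that precede the step being counted. The strong Markov property gives $\chi(yj)=\chi(y)\chi_{ij}$. Therefore $\xi$ is an irreducible Markov chain with transition probabilities

$$q_{ii}=0,\qquad q_{ij}=\chi_{ij}\frac{1-r_j}{1-r_i}>0\quad(i\ne j).$$

Let $\nu$ be its stationary distribution.

*Step 2: this chain is not reversible.* Put $R=\operatorname{diag}(r_j)$ and

$$W=(I-\mathcal PR)^{-1}=\sum_{h\ge0}(\mathcal PR)^h.$$

Split each path contributing to $W_{ij}$ at its last visit to $i$. For $i\ne j$, equation (3) gives

$$W_{ij}=W_{ii}\chi_{ij}r_j=\alpha_iq_{ij}\alpha'_j,\qquad\text{where}\quad \alpha_i=W_{ii}(1-r_i),\quad \alpha'_j=\frac{r_j}{1-r_j}.$$

Suppose that $\nu_iq_{ij}=\nu_jq_{ji}$ for all $i,j$. Let $\Lambda$ be the diagonal matrix with positive entries $\Lambda_i=\nu_i\alpha'_i/\alpha_i$. Then $\Lambda W$ is symmetric, and so is its inverse $(I-\mathcal PR)\Lambda^{-1}$. This says that

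$$\frac{\Lambda_i}{r_i}\,p_{ij}=\frac{\Lambda_j}{r_j}\,p_{ji}\qquad\text{for all }i,j.$$

Hence $\mathcal P$ is reversible, a contradiction. There is therefore a pair $i_0,j_0$ with $\nu_{i_0}q_{i_0j_0}\ne\nu_{j_0}q_{j_0i_0}$.

*Step 3: the numbering.* The ergodic theorem for $\xi$ gives, almost surely,

$$\frac{\phi(\xi_1\cdots\xi_l)}{l}\longrightarrow\psi:=\sum_{i>j}(\nu_iq_{ij}-\nu_jq_{ji}).$$

Take an ordering of the states in which $i_0$ and $j_0$ are consecutive. Exchanging them changes the sign of one nonzero term and leaves the other terms unchanged. So some ordering has $\psi\ne0$. Reversing it if necessary, we obtain $\psi<0$.

By Proposition 2, $\phi+18$ is subadditive under concatenation. Kingman's theorem [14] states that an integrable subadditive process over a stationary ergodic sequence, divided by its length, converges almost surely to a constant. Thus $\phi(\omega_1\cdots\omega_t)/t$ converges almost surely to some $\gamma\in[-1,1]$.

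Let $t_l$ be the last time at which $|X_t|=l$. Then $X_{t_l}=\xi_1\cdots\xi_l$, and Proposition 3 gives $l/t_l\ge\theta$ for large $l$. Taking the limit along these times shows that $\gamma\le\theta\psi<0$. The convergence also holds under each $\Pr_i$, because $\pi_i>0$. Bounded convergence completes the proof. ∎

We now turn a negative drift into a network. Let $\Phi_L$ be the maximum of $\phi(w)$ over all words $w$ obtained from $\omega_1\cdots\omega_L$ by omitting letters, never more than $B$ in a row. For $B=0$, this is simply $\phi(\omega_1\cdots\omega_L)$.

**Lemma 3.** *Let $B\ge0$ and $N\ge3$. Suppose that, for some $L$, we have $\mathrm E_i\Phi_L\le-9$ for every $i$. Then there is $c>0$ such that, for all large $n$, there are distinct spanning trees of maximum degree at most $N$ for which (a) and (b) of Theorem 1 hold at every $v\ge n/2$, with buffer length $B$.*

*Proof.* *Step 1: the trees.* Put $m=N^{L+2}$ and $F_j(a)=\lfloor mf_j(a/m)\rfloor$. Begin with two infinite rows of nodes $a^+$ and $a^-$, for $a\in\mathbb Z$, at positions $z(a^\pm)=a/m$. In the $j$-th graph, join $a^+$ to $b^-$ when

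$$F_j(a)\le b\le F_j(a+1). \tag{4}$$

Call these edges *regular*.

Since $F_j(a+1)-F_j(a)\le N-1$, upper nodes have degree at most $N$. The neighbors of $b^-$ are given by

$$mf_j^{-1}(b/m)-1\le a<mf_j^{-1}((b+1)/m).$$

This half-open interval has length at most $N$, so lower nodes also have degree at most $N$. By (2),

$$a+m\le F_j(a)\le a+(N-1)m. \tag{5}$$

In particular, a regular edge changes position by at most $N$.

List the pairs $(a,b)$ satisfying (4) in lexicographic order. Each pair is obtained from the preceding one by increasing one coordinate by $1$. Any finite run of consecutive pairs therefore forms a tree, whose first and last edges each contain a leaf.

Keep the nodes $a^+$ with $0\le a<\lceil n/2\rceil$ and $b^-$ with $0\le b<\lfloor n/2\rfloor$. Let $Z$ be their largest position. The regular edges between them form one run. By (5), its first pair is $(0,F_j(0))$, and its last pair is $(a^*,\lfloor n/2\rfloor-1)$ for some $a^*$ with $a^*/m\ge Z-N$.

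The nodes missed by this run are the $b^-$ with $b<F_j(0)$ and the $a^+$ with $a>a^*$. Attach the first group as a path at the leaf of the first edge. Attach the second group as a path at the leaf of the last edge.

The result is a spanning tree $\mathcal G_j$ of maximum degree at most $N$. Every added edge has both positions in $[0,N]$ or both in $[Z-N,Z]$. Away from the ends, an upper node has degree $N$ exactly when its position lies in $[j,j+1)+N\mathbb Z$. The trees are therefore distinct for large $n$.

Number $a^+$ as $2a+1$ and $b^-$ as $2b+2$. The source has position $0$, and every $v\ge n/2$ has $z(v)\ge n/(4m)-1$.

*Step 2: displacement in one block.* For a regular edge $\{a^+,b^-\}$ of $\mathcal G_j$, the Lipschitz bounds give

$$\big|z(b^-)-f_j(z(a^+))\big|\le\frac{N-1}{m},\qquad \big|z(a^+)-f_j^{-1}(z(b^-))\big|\le\frac{(N-1)^2}{m}.$$

Consider any walk of duration $L$ that starts at a position $z$ and uses only regular edges. Let $w$ list the graphs in which it moves.

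Its moves alternate between the rows, and $f_j^{-1}=f_j-N$ by (2). If it followed the maps exactly, its displacement would thus be within $N/2$ of $D_w(z)$. The accumulated error is at most

$$\frac{(N-1)^2}{m}\sum_{l=0}^{L-1}(N-1)^l\le1.$$

By Proposition 2, every such walk has displacement at most

$$Y=\tfrac N2\Phi_L+4N,$$

where $\Phi_L$ is evaluated on the block of $L$ letters concerned.

*Step 3: crossing is unlikely.* The variable $Y$ is bounded, and $\mathrm E_iY\le-N/2$ for every $i$. Hence there is $\beta>0$, independent of $n$, such that $\mathrm E_ie^{\beta Y}\le1$ for every $i$.

Put $h=n/(4m)-1-2N$. For $k_0\ge1$, let $A_{k_0}$ be the event that some walk starting at time $k_0$ and using only regular edges gains at least $h$ in position.

Let $Y_1,Y_2,\dots$ be the values of $Y$ on consecutive blocks starting at $k_0$. Then $\exp(\beta(Y_1+\dots+Y_l))$, for $l\ge0$, is a nonnegative supermartingale with initial value $1$. An incomplete block contributes at most $NL$ to the displacement. With $c=\beta/(20m)$, the maximal inequality gives, for large $n$,

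$$\Pr[A_{k_0}]\le e^{-\beta(h-NL)}\le e^{-4cn}. \tag{6}$$

Now take any walk from the source to a node $v\ge n/2$. Stop it when it first reaches a position of at least $z(v)-N$. Keep the portion from its last preceding visit to $[0,N]$.

Each step of this portion ends above $N$ and starts below $Z-N$, so it uses no added edge. The portion gains at least $z(v)-2N\ge h$. The event $A_{k_0}$ therefore occurs at its starting time $k_0$.

Put $T=e^{2cn}$. If $\tau_v(k)\le T$, then one of the at most $T$ events $A_{k_0}$ with $k-T\le k_0<k$ occurs. By (6), this has probability at most $e^{-2cn}$. The union graph has maximum degree at most $N^2$, so Lemma 1 applies with $\Delta=N^2$. When $\tau_v(k)>T$ and $n$ is large, it gives

$$x_v(k)\le s\Big(\frac{N^2}{N^2+1}\Big)^{T/(B+1)}\le s\exp(-e^{cn}).$$

This proves (b).

If $x_v(k)>0$ for some $k\le T$, then $\tau_v(k)$ is finite by Lemma 1. Thus $A_{k_0}$ occurs for some $k_0\le T$, and (6) proves (a). ∎

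*Proof of Theorem 1.* A non-reversible chain has $N\ge3$. Lemma 2 supplies the hypothesis of Lemma 3 with $B=0$, which gives (a) and (b).

For (c), let $k\ge n$. With probability at least $p^{n-1}$, the last $n-1$ graphs before time $k$ all equal $\mathcal G_1$. This graph is connected, so in that event $\tau_v(k)\le n-1$. Lemma 1 with $\Delta=N$ then gives $x_v(k)\ge s(N+1)^{-n}$. Take expectations and let $k\to\infty$. ∎

### 3.2. Proof of Theorem 2

We follow walks backward in time. Let $(\zeta_t)_{t\ge0}$ be the stationary reversed chain. Its transition probabilities are $\pi_jp_{ji}/\pi_i\ge p^2$. In this subsection, $\Pr_i$ conditions on $\zeta_0=i$.

Set $S_0^u=\{u\}$, and let $S_t^u$ be the set of all neighbors in $\mathcal G_{\zeta_t}$ of nodes of $S_{t-1}^u$. These sets are nonempty, because no graph has an isolated node. Let $\sigma(u,v)$ be the first $t\ge0$ with $v\in S_t^u$. Reversing time gives

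$$\Pr[\tau_v(k)>T]=\Pr[\sigma(v,1)>T]\qquad(0\le T\le k-1). \tag{7}$$

For integers $T\ge1$, define $h_T(u,v)=\min_i\Pr_i[\sigma(u,v)\le T]$. For each edge $\{u,v\}$ of the union graph, $h_1(u,v)\ge p^2$. The strong Markov property gives

$$h_{T+T'}(u,v)\ge h_T(u,u')\,h_{T'}(u',v). \tag{8}$$

By choosing a node of the current set every $T$ steps, we also obtain, for $\eta>0$,

$$\min_u h_T(u,1)\ge\eta\quad\Longrightarrow\quad \mathrm E\,\sigma(v,1)\le T/\eta. \tag{9}$$

Repeated use of (8) makes the success probability exponentially small. Reversibility lets us restore it after each use.

**Lemma 4.** *Suppose $\mathcal P$ is positive and reversible, and $\mathbb G$ is admissible. Put $\eta=p^2/(2n^2)$ and $M=\lceil\eta^{-2}\rceil$. If $T$ is even and $h_T(u,v)\ge\eta^2$, then $h_{MT}(u,v)\ge\eta$.*

*Proof.* Let $K_t(u,u')=\Pr[u'\in S_t^u]$. The graphs are undirected and the chain is reversible, so $K_t$ is symmetric. Since $S_t^u$ is nonempty, some $u'$ satisfies

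$$K_t(u,u')=K_t(u',u)\ge1/n.$$

As $p_{ij}\ge p\pi_j$, the law of $\zeta_1,\zeta_2,\dots$ under $\Pr_i$ dominates $p$ times its stationary law. Applying this to two consecutive blocks of length $t$ gives

$$\Pr_i[u\in S_{2t}^u]\ge p^2/n^2=2\eta\qquad(t\ge0).$$

Write $\sigma=\sigma(u,v)$ and $q=\Pr_i[\sigma\le MT]$. For $0\le l<M$, the Markov property gives

$$\Pr_i[lT<\sigma\le(l+1)T]\ \ge\ \eta^2\Pr_i[u\in S_{lT}^u,\ \sigma>lT]\ \ge\ \eta^2(2\eta-q).$$

Summing over $l$ yields $q\ge M\eta^2(2\eta-q)$. This is impossible if $q<\eta$. ∎

*Proof of Theorem 2.* In general, applying (8) along a path in the union graph gives $h_n(u,1)\ge p^{2n}$ for every $u$. By (9), $\mathrm E\,\sigma(v,1)\le np^{-2n}$.

In the reversible case, we claim that $h_{(2M)^l}(u,v)\ge\eta$ whenever $u$ and $v$ are at distance at most $2^l$ in the union graph. For $l=0$, this follows from $p^2\ge\eta$. For the induction step, apply (8) at a midpoint of a shortest path, and then apply Lemma 4.

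Take $l=\lceil\log_2n\rceil$. Since $2M\le(2n/p)^4$ and $1/\eta\le(2n/p)^2$, implication (9) gives

$$\mathrm E\,\sigma(v,1)\le(2n/p)^{4\lceil\log_2n\rceil+2}.$$

In both cases, (7) and Markov's inequality give $\Pr[\tau_v(k)>H/\delta]\le\delta$. The bound on the state follows from Lemma 1 with $\Delta=n-1$. ∎

## 4. Implementations with Buffered States

A buffer lets a signal wait briefly and skip unfavorable graphs. No fixed buffer length removes the lower bound for all positive chains.

**Theorem 3.** *Fix $B\ge1$ and $N\ge2B+3$. There is $\kappa>0$ with the following property. Let $\mathcal P$ be positive, with $p_{i,i+1}\ge1-\kappa$ for every $i$, where indices are taken modulo $N$. Then, for some $c>0$ and all large $n$, there are $N$ distinct spanning trees of maximum degree at most $N$ on which DSSD with buffer length $B$ satisfies (a) and (b) of Theorem 1 at every node $v\ge n/2$.*

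*Proof.* Suppose first that $\omega_1\cdots\omega_L$ follows the cyclic order exactly, with $L>B$. Let $w$ be obtained by omitting at most $B$ letters in a row.

Consecutive letters of $w$ differ by one of $1,\dots,B+1$ modulo $N$, so $w$ is reduced. Its length is at least $L/(B+1)-1$. A descent requires the full sequence to pass from $N$ to $1$, so there are at most $L/N+1$ descents. Hence

$$\phi(w)=2\operatorname{des}(w)-|w|+1\le L\Big(\frac2N-\frac1{B+1}\Big)+4.$$

The coefficient of $L$ is negative. Fix $L$ so that the right side is at most $-10$.

Under each $\Pr_i$, the block follows the cyclic order with probability at least $1-L\kappa$. In all cases $\Phi_L\le L$. Taking $\kappa=1/(L(L+10))$ therefore gives $\mathrm E_i\Phi_L\le-9$ for every $i$. Lemma 3 completes the proof. ∎

## 5. Conclusions

Positivity of the transition matrix is exactly the condition on an ergodic chain under which the union graph always determines whether the limiting mean DSSD state is positive. It does not ensure a usable threshold. For fixed positive chains and admissible networks, the threshold must be doubly exponentially small in the worst case if and only if the chain is not reversible. The same construction makes Bellman–Ford hop counts exponentially large in a network that is connected at every step.

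We have not determined the worst-case growth for reversible chains. In particular, we do not know whether the bound $n^{O(\log n)}$ can be replaced by a polynomial.
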